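# Gradient Flow Reaches Neural Collapse in Deep Normalized Networks Trained with Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Collapse is usually explained by computing the global minimizers of an unconstrained features model (UFM). This leaves open whether a network trained on data ever reaches them. We prove that it does for the cross-entropy loss when the last-layer features are normalized. Consider a sufficiently wide ReLU network of any depth, with all layers trained by gradient flow from a standard random initialization. The labels and class sizes are arbitrary, and the inputs need only be pairwise non-parallel. Without weight decay, the features and the classifier converge with high probability to a simplex equiangular tight frame, at rate $O(1/\sqrt{\log t})$. With weight decay on the classifier, they converge to a global minimizer of the normalized UFM. Both limits are exact at finite width. For a general architecture whose tangent kernel stays nondegenerate in the terminal phase, we show that Neural Collapse occurs if and only if the smallest nontrivial singular value of the classifier stays away from zero. The proofs follow the volume of the simplex spanned by the classifier vectors.

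## 1 Introduction

Papyan et al. (2020) observed that deep classifiers trained with cross-entropy (CE) far past zero training error develop a rigid last-layer geometry, called *Neural Collapse* ($\mathcal{NC}$):

- ($\mathcal{NC}1$) Features in one class merge into their class-mean.
- ($\mathcal{NC}2$) The class-means form a simplex equiangular tight frame (ETF).
- ($\mathcal{NC}3$) The classifier vectors become proportional to the class-means.
- ($\mathcal{NC}4$) The network predicts the class whose mean is nearest.

Most explanations use the *unconstrained features model* (UFM), in which the features are free variables. Its global minimizers are well understood. For example, Dang et al. (2024) give them in closed form for CE with non-negative features and arbitrary class sizes.

Two further steps are needed before such a result describes a trained network. The features must behave like free variables, although they are coupled through the data and shared weights. Training must also find a global minimizer of a non-convex problem, which lies at infinity when there is no weight decay. We prove both steps for networks with a normalization layer before the classifier.

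**Comparison to the closest work.** Kunin et al. (2023) proposed normalization as a cause of $\mathcal{NC}$. Assuming that the normalized parameters converge, they show that the limit is a Karush–Kuhn–Tucker (KKT) point of a margin problem. They also show that the global optimum of this problem is collapsed for sufficiently expressive networks, but not that training reaches it. Garrod et al. (2025) prove convergence to $\mathcal{NC}$ under CE within the UFM, for balanced classes whose number is a power of two, from a special Hadamard initialization. Min et al. (2025) prove a form of collapse for two-layer ReLU networks on orthogonally separable data. To our knowledge, no earlier result proves that CE training of a deep nonlinear network on general data converges to $\mathcal{NC}$.

Our contributions are as follows.

- For wide normalized ReLU networks, we prove convergence to $\mathcal{NC}$ without weight decay, and to the UFM global minimizer with weight decay on the classifier (Theorem 4.1, Corollary 4.3). Nothing is assumed about the trajectory.
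- For general architectures, we give a criterion for $\mathcal{NC}$ in the terminal phase. It does not require the weights to stay near their initial values (Theorem 4.2).
- We identify the effect of class imbalance. With per-sample normalization and no weight decay, it survives as an additive term $\log n_k$ in the margins. With whole-batch normalization and weight decay, training reaches the imbalanced geometry of the usual penalized UFM (Corollaries 4.5 and 4.6).

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $A^+$ is the pseudoinverse, $e_k$ is a standard basis vector, and $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$. Positive constants $c,C$ may change between lines. We write $x\asymp y$ for $cy\le x\le Cy$.

## 2 Related Works

**Neural Collapse in the UFM.** The model goes back to Mixon et al. (2020) and Fang et al. (2021). Its CE minimizers were studied for balanced classes by Lu and Steinerberger (2020) and Zhu et al. (2021). Imbalanced classes were treated by Fang et al. (2021), Thrampoulidis et al. (2022), Hong and Ling (2023) and Dang et al. (2024). Ji et al. (2021) show that unregularized gradient flow approaches KKT points, which need not be collapsed. In deep linear versions of the model, training can favor low-rank alternatives (Garrod et al., 2026).

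**Neural Collapse beyond the UFM.** For the square loss with weight decay, Jacot et al. (2024) and Wu and Mondelli (2025) prove approximate $\mathcal{NC}1$ after training. Jacot et al. obtain $\mathcal{NC}2$ and $\mathcal{NC}3$ under further optimality or stability assumptions. Seleznova et al. (2023) assume a tangent kernel with class-block structure. Súkeník et al. (2025) prove approximate collapse at the global optima of very deep regularized ResNets and transformers.

**Techniques.** The monotone smoothed margin that we use is due to Lyu and Li (2020). Our volume function is related to the Kullback–Leibler Lyapunov function of Garrod et al. (2025), but does not need frozen singular vectors. Minimizing out the features reverses the central path of Han et al. (2021), who minimize out the classifier. The final continuation argument follows the pattern of lazy training (Du et al., 2019; Chizat et al., 2019).

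## 3 Problem Setup

**Network and training.** There are $N$ samples $(x_i,y_i)$ and $K\ge2$ classes, of sizes $n_k\ge1$. A backbone with parameters $\theta$ maps $x_i$ to $u_i(\theta)\in\mathbb R^d$, where $d\ge K-1$. We assume that $u_i$ is locally Lipschitz and definable in $\mathbb R_{\mathrm{an},\exp}$. This allows ReLU, convolutions, residual connections and softmax attention. The features are $h_i=u_i/R_i$, where, for a fixed $\varepsilon>0$,

$$R_i=\max(\|u_i\|,\varepsilon)\quad\text{(hard)},\qquad\text{or}\qquad R_i=\sqrt{\|u_i\|^2+\varepsilon^2}\quad\text{(soft)}.$$

The hard form is $\ell_2$ normalization with a guard against division by zero. The soft form is, up to a factor $\sqrt d$, RMS normalization without a learned gain.

Let $U$ and $H$ have columns $u_i$ and $h_i$, and let the classifier $W\in\mathbb R^{K\times d}$ have rows $w_k$. For $\lambda\ge0$, the objective is

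$$F=L+\frac\lambda2\|W\|^2,\qquad L=\sum_i\ell_i,\qquad \ell_i=-\log p_{iy_i},\qquad p_i=\operatorname{softmax}(Wh_i).$$

*Gradient flow* means any locally absolutely continuous solution of $(\dot W,\dot\theta)\in-\partial F$, where $\partial$ is the Clarke subdifferential. Put $g_i=e_{y_i}-p_i$. Locally Lipschitz definable functions obey the chain rule along such curves (Davis et al., 2020). Hence, almost everywhere,

$$\dot W=\sum_ig_ih_i^\top-\lambda W,\qquad \dot F=-\|\dot W\|^2-\|\dot\theta\|^2,\qquad \dot L=\langle\nabla_WL,\dot W\rangle-\|\dot\theta\|^2.\tag{1}$$

Since $F\ge0$, solutions exist for all time. A fixed logit scale, an averaged loss, or a different learning rate for the backbone reduces to this form by rescaling $W,\theta,t,\lambda$ by constants.

The mean of the rows of $W$ affects neither the predictions nor the rest of the dynamics. We therefore replace $W$ by $\Pi W$, so that $\sum_kw_k=0$ throughout. We write $\sigma(W)$ for the $(K-1)$-th singular value.

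**The normalized UFM.** The corresponding free-feature problem is

$$\min_{W,H}\ L+\frac\lambda2\|W\|^2\qquad\text{subject to }\|h_i\|\le1\text{ for all }i.\tag{2}$$

**Measuring Neural Collapse.** Let $\widehat W=\sqrt K\,W/\|W\|$, with rows $\hat w_k$, and define

$$\mathrm{NC}(W,H)=\max_i\|h_i-\hat w_{y_i}\|+\Big\|\widehat W\widehat W^\top-\tfrac K{K-1}\Pi\Big\|.$$

This vanishes exactly when the $\hat w_k$ form a unit simplex ETF and each feature equals the vector of its class. All of $\mathcal{NC}1$–$\mathcal{NC}4$ then hold.

**Margins and feature gradients.** For $k\ne y_i$, the margin is $q_{ik}=\langle w_{y_i}-w_k,h_i\rangle$. Put

$$a_i=1-e^{-\ell_i},\qquad v_i=W^\top g_i=-\nabla_{h_i}\ell_i,\qquad \hat v_i=v_i/\|v_i\|,\qquad \mu_i=\langle v_i,h_i\rangle.$$

Since $\sum_{k\ne y_i}p_{ik}=a_i$ and $q_{ik}=\log(p_{iy_i}/p_{ik})\ge-\ell_i$,

$$\tfrac K{K-1}a_i^2\le\|g_i\|^2\le2a_i^2,\qquad\|v_i\|\ge\sigma(W)\|g_i\|,\qquad \mu_i=\sum_{k\ne y_i}p_{ik}q_{ik}\ge-a_i\ell_i.\tag{3}$$

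**Mobility of the features.** Let $\rho_i=\|v_i\|$ if the normalization is hard and $\|h_i\|<1$. Otherwise let $\rho_i=\|v_i-\mu_ih_i\|$. Put $\rho^2=\sum_i\rho_i^2$. A positive function $\kappa(t)$ is a *mobility bound* if

$$\|\dot\theta\|^2\ge\kappa\rho^2\quad\text{almost everywhere}.\tag{4}$$

A lower bound on the tangent kernel gives a mobility bound. Indeed, each generalized gradient of $-\ell_i$ in $u_i$ has the form $(v_i-\beta_i\mu_ih_i)/R_i$. For soft normalization $\beta_i=1$. For hard normalization, $\beta_i$ is $0$ inside the $\varepsilon$-ball, is $1$ outside, and lies in $[0,1]$ on the boundary. In every case this gradient has norm at least $\rho_i/R_i$.

So for a $C^1$ backbone with neural tangent kernel $\Theta$, one may take $\kappa=\lambda_{\min}(\Theta)/\max_iR_i^2$. If the backbone ends in a linear layer $U=B\Phi$, then even without smoothness

$$\dot B=\sum_i\frac{(v_i-\beta_i\mu_ih_i)\Phi_i^\top}{R_i},\qquad\text{and one may take}\qquad\kappa=\frac{\lambda_{\min}(\Phi^\top\Phi)}{\max_iR_i^2}.\tag{5}$$

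## 4 Main Result: Convergence of Cross-Entropy Training to Neural Collapse

Consider the backbone with $J\ge1$ hidden layers of width $m$,

$$u_i=B\,\mathrm{ReLU}\big(A_J\cdots\mathrm{ReLU}(A_1x_i)\big),\qquad\theta=(A_1,\dots,A_J,B).\tag{6}$$

Its weights start as independent centered Gaussians. The variance is $2/\text{fan-in}$ in each $A_j$ and $c_B/m$ in $B$, where $c_B\ge0$ is fixed.

**Theorem 4.1 (Wide ReLU networks).** *Suppose that the inputs are nonzero and pairwise non-parallel. Fix $J$, $d\ge K-1$, $\lambda\ge0$ and the initial classifier $W_0$, and use (6) with hard normalization. With probability tending to one as $m\to\infty$, the following holds. If the initial loss satisfies*

$$3L(0)\le\sigma(W_0),\tag{7}$$

*then every gradient flow trajectory obeys:*

*(a) No weight decay. If $\lambda=0$, then $\mathrm{NC}(W(t),H(t))=O(1/\sqrt{\log t})$, and every margin equals $\log t+O(1)$.*

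*(b) Weight decay. If $\lambda>0$, then $(W(t),H(t))$ converges to a global minimizer of (2). This minimizer is unique up to an orthogonal map of $\mathbb R^d$, and it has $h_i=h_j$ whenever $y_i=y_j$.*

Any distinct inputs become non-parallel once a constant coordinate is appended. Corollary 4.3 verifies (7) for standard initializations. Part (a) rests on a result that holds for every backbone.

**Theorem 4.2 (General architectures).** *Let $\lambda=0$, with either normalization. Suppose that $L(t_0)<\log2$ and that $\kappa$ is a mobility bound with $\inf_{t\ge t_0}\kappa(t)\sigma(W(t))^2>0$.*

*(a) Then $\mathrm{NC}(W(t),H(t))\to0$.*

*(b) If also $\inf_{t\ge t_0}\kappa(t)>0$, then $\mathrm{NC}(W(t),H(t))=O(1/\sqrt{\log t})$, and every margin equals $\log t+O(1)$.*

The proofs are in the Appendix. The idea is that on a sphere each feature is driven toward $\hat v_i$. If $h_i=\hat v_i$ exactly, then

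$$\dot W=(S-\lambda I)W,\qquad S=\sum_i\frac{g_ig_i^\top}{\|v_i\|}\succeq0.$$

For $\lambda=0$, the log-volume of the simplex spanned by the $w_k$ then grows at rate $\operatorname{tr}S$. The sign pattern of the CE gradient bounds this trace from below, whichever samples carry the loss. If the margin stayed suboptimal, the volume would outgrow what the norm of $W$ permits. The error in $h_i\approx\hat v_i$ is controlled by the increase of the normalized margin, which is bounded.

**A criterion for collapse.** In the terminal phase $\|W\|\to\infty$, so $\mathrm{NC}\to0$ forces $\sigma(W)\to\infty$. Hence, when the loss falls below $\log2$ and $\kappa$ is bounded below, Neural Collapse occurs *if and only if* $\liminf_{t\to\infty}\sigma(W(t))>0$.

**Why the UFM predicts the limit.** The inputs and the architecture enter the argument only through (4). They affect how the features move, but not the limiting geometry. In Theorem 4.1 the backbone weights move little, while the last-layer features move by order one.

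### 4.1 Checking the Hypotheses

**Corollary 4.3 (Initialization).** *Take the data and network of Theorem 4.1.*

*(a) Scale the features to norm $\sqrt d$, as RMS normalization does, and draw the classifier independently with $\mathcal N(0,1/d)$ entries. For every $\delta>0$, every $d\ge d_0(N,K,\delta)$ and all sufficiently large $m$, the conclusions of Theorem 4.1 hold with probability at least $1-\delta$.*

*(b) If $c_B=0$, they hold with probability tending to one for every $d\ge K-1$ and every $W_0$ with $\sigma(W_0)\ge3N\log K$, whatever its condition number.*

*Proof.* In (a), absorb $\sqrt d$ into $W$. The accompanying rescaling of $\theta$ changes only the constants in Step 6 of Appendix B. Before centering, $W_0$ now has standard Gaussian entries, so $\sigma(W_0)/\sqrt d\to1$ in probability. Given $H(0)$, each logit is a centered Gaussian of variance at most one. Jensen's inequality gives $\mathbb EL(0)\le N(\log K+\frac12)$. By Markov's inequality, (7) holds with probability tending to one as $d\to\infty$, uniformly in $m$. Now apply Theorem 4.1 conditionally on $W_0$. In (b), $L(0)=N\log K$. ∎

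Some initial condition is necessary at the smallest dimension. If $K=2$, $d=1$ and all $|u_i|>\varepsilon$, the features are locally constant signs and never move.

**Proposition 4.4 (The rank hypothesis).** *Let $\lambda=0$ and $L(t_0)<\log2$, and suppose that the backbone ends in a linear layer $B$. If $W^\top W-BB^\top$ has $K-1$ positive eigenvalues at time $t_0$, then $\inf_{t\ge t_0}\sigma(W(t))>0$.*

*Proof.* After $t_0$ all margins are positive, so $\mu_i>0$. By (1) and (5),
$$\frac d{dt}(W^\top W-BB^\top)=2\sum_i\beta_i\mu_ih_ih_i^\top\succeq0.$$
Thus $W(t)^\top W(t)\succeq(W^\top W-BB^\top)(t_0)$. ∎

### 4.2 The Effect of Class Imbalance

Without weight decay, the limit is a simplex ETF for all class sizes. The imbalance appears at the next order.

**Corollary 4.5 (Margins).** *Let $K\ge3$. Assume the setting of Theorem 4.1(a), or that of Theorem 4.2(b) with hard normalization. As $t\to\infty$ outside a set of density zero in the variable $\log t$,*
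$$q_{ik}-q_{jl}\to\log(n_{y_i}/n_{y_j})\qquad\text{for all }i,j\text{ and all }k\ne y_i,\ l\ne y_j.$$

For comparison, the margins computed by Dang et al. (2024) under a feature penalty differ by $\frac12\log(n_{y_i}/n_{y_j})$ in the limit of vanishing regularization. Normalizing all samples together lets the imbalance enter at leading order.

**Corollary 4.6 (Whole-batch normalization).** *In Theorem 4.1, let $\lambda>0$ and use $H=U/\max(\|U\|,\varepsilon)$ instead. Under the same hypotheses, $(W(t),H(t))$ converges to a global minimizer $(W_\infty,H_\infty)$ of the unconstrained problem*
$$\min_{W,H}\ L+\frac\lambda2\|W\|^2+\frac{\lambda_H}2\|H\|^2,\qquad\text{where }\lambda_H=\lambda\|W_\infty\|^2>0.$$

Results about the minimizers of the bias-free penalized UFM therefore describe the limits of these trained networks. Both corollaries are proved in Appendix C.

## 5 Concluding Remarks

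For wide normalized networks, CE gradient flow reaches the geometry predicted by the UFM, on general data and for any class sizes. The analysis has several limits. It concerns continuous time, and the threshold on the width $m$ is not quantified. It includes no learned normalization gain, classifier bias or weight decay on the backbone. The last-layer features are signed, so it does not show that training reaches the non-negative frames of Dang et al. (2024). Convergence from generic initialization with neither normalization nor regularization remains open.

# Appendix

The proofs use three supporting lemmas, collected in Appendix D. Write
$$r=\|W\|,\qquad\sigma=\sigma(W),\qquad Z=WH,\qquad X=WW^\top,\qquad\gamma=\frac{\sqrt K}{K-1}.$$
Determinants of $X$ are taken on $\mathbf 1^\perp$. For $\sigma>0$, define the volume deficit
$$\mathcal E=\log\frac r{\sqrt{K-1}}-\frac{\log\det X}{2(K-1)}.$$
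It is non-negative by the AM–GM inequality.

## A Proof of Theorem 4.2

**Step 1: The smoothed margin.** Let $\phi=-\log(e^L-1)$, which is positive for $t\ge t_0$. We have
$$e^{-\phi}=\prod_i\Big(1+\sum_{k\ne y_i}e^{-q_{ik}}\Big)-1=\sum_je^{-Q_j},$$
where each of the $K^N-1$ terms $Q_j$ is a nonempty sum of margins. In particular, $q_{ik}\ge\phi$.

Regard $\phi$ as a function of $Z$. Then $M=\langle\nabla\phi(Z),Z\rangle$ equals $\phi$ plus the entropy of the probability vector $(e^{\phi-Q_j})_j$. Hence
$$\phi\le M\le\phi+N\log K.\tag{8}$$
The log-sum-exp function has bounded first and second derivatives, and the entropy of a softmax has bounded gradient. So $\nabla\phi$ is bounded, and $\nabla\phi$ and $M$ are globally Lipschitz in $Z$.

Put $b=1-e^{-L}=1/(1+e^\phi)$. By subadditivity, $b\le\sum_ia_i$. Change time by $ds=b\,dt$, and write primes for $d/ds$. By (1),
$$W'=\frac1b\sum_ig_ih_i^\top=\nabla\phi(Z)H^\top,\qquad\phi'=\|W'\|^2+\|\theta'\|^2,\qquad rr'=M=\frac1b\sum_i\mu_i.$$
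Decompose $W'=(r'/r)W+W'_\perp$ orthogonally. Since $0<\phi/r\le r'$,
$$\Big(\frac\phi r\Big)'\ge\frac{\|W'_\perp\|^2+\|\theta'\|^2}r.\tag{9}$$
Lemma D.3 gives $\phi\le\gamma r$. Therefore
$$\xi:=\log\frac{\gamma r}\phi\ge0\ \text{ is non-increasing},\qquad c\le r'\le C,\qquad\int\frac{\|\theta'\|^2}r\,ds\le\gamma.\tag{10}$$
If $s$ stayed bounded as $t\to\infty$, then $r$ would be bounded and $b$ bounded below, a contradiction. So $s$ and $r$ tend to infinity.

**Step 2: Growth of the volume.** Let $\delta=\sum_i\rho_i/b$. By (4), $\delta\le\sqrt{N/\kappa}\,\|\theta'\|$. Differentiation gives
$$\tfrac12(\log\det X)'=\frac1b\sum_i\langle h_i,W^+g_i\rangle.$$
We replace $h_i$ by $\hat v_i$ in this sum. By (3), $\|v_i\|\ge\mu_i\ge a_i\phi$ and $\|W^+g_i\|\le\sqrt2a_i/\sigma$. Lemma D.1 then bounds the total error by $5\delta/(\sigma\phi)$.

Since $WW^+=\Pi$, we have $\langle\hat v_i,W^+g_i\rangle=\|g_i\|^2/\|v_i\|$. Lemma D.1 also gives $\sum_i\|v_i\|\le b(M+\delta)$. By (3) and Cauchy–Schwarz,
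$$\frac1b\sum_i\frac{\|g_i\|^2}{\|v_i\|}\ge\frac K{K-1}\,\frac{(\sum_ia_i)^2}{b\sum_i\|v_i\|}\ge\frac{(K-1)\gamma^2}{M+\delta}.$$
Using $M\ge\phi\ge cr$ and $\sigma\le r$, we obtain
$$\mathcal E'\le\frac M{r^2}-\frac{\gamma^2}M+\frac{C\delta}{\sigma r}=\frac{r'}r\Big(1-\frac{\gamma^2r^2}{M^2}\Big)+\frac{C\delta}{\sigma r}.$$
The inequality $1-x^2\le-2\log x$ and (8) now give
$$\mathcal E'\le\frac{r'}r\Big(-2\xi+\frac Cr\Big)+\frac{C\|\theta'\|}{\sqrt\kappa\,\sigma r}.\tag{11}$$

**Step 3: Convergence.** Let $\xi_\infty=\lim\xi$. By (10) and Cauchy–Schwarz, $\int^s\|\theta'\|/r=O(\sqrt{\log r})$. Since $\sqrt\kappa\,\sigma\ge c$, integrating (11) yields, for large $r$,
$$0\le\mathcal E\le C-2\xi_\infty\log r+C\sqrt{\log r}.$$
Thus $\xi_\infty=0$, and Lemma D.3 proves (a).

**Step 4: The rate.** Suppose $\kappa\ge c$. Start at a time when $\xi\le\xi_0$, the constant of Lemma D.3, and let $r_1$ be the value of $r$ at that time. From then on, $\sigma\ge cr$ and $\mathcal E\le\xi$. So (11) gives
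$$(r^{3/2}\mathcal E)'\le-\tfrac12r^{1/2}r'\xi+Cr^{-1/2}(1+\|\theta'\|).$$
By (10) and Cauchy–Schwarz, the last term has integral at most $C\sqrt r$. As $\xi$ is non-increasing,
$$\tfrac13\,\xi\,(r^{3/2}-r_1^{3/2})\le r_1^{3/2}\xi_0+C\sqrt r.$$
Together with Lemma D.3, this shows
$$\xi\le C/r,\qquad0\le\gamma r-\phi\le C,\qquad|q_{ik}-\gamma r|\le C.\tag{12}$$
Now $dt/dr=(1+e^\phi)/r'\asymp e^{\gamma r}$, so $\gamma r=\log t+O(1)$. This proves (b). ∎

We record two consequences for later use. Multiply (9) by $r^{1/2}$ or by $r$, and integrate by parts using $0\le\gamma-\phi/r\le C/r$. This gives
$$\int r^{-1/2}\|W'_\perp\|^2\,ds\le C,\qquad\int^s\big(\|W'_\perp\|^2+\|\theta'\|^2\big)\le C\log(2+r).\tag{13}$$
The bounds (12) and (13) hold on any time interval that begins with $L<\log2$ and $\xi\le\xi_0$ and on which $\kappa\ge1$. Their constants then depend only on $N$, $K$, and upper and lower bounds for $r_1$.

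## B Proof of Theorem 4.1

The main task is to bound the total motion of the backbone by a constant that does not depend on the backbone.

**Proposition B.1.** *Fix the labels, $d$, $\lambda\ge0$ and $W_0$ with $\sigma(W_0)>0$. There are constants $\kappa_0\ge1$ and $C_0$, depending on nothing else, with the following property. Take any backbone with hard normalization, any trajectory from $W_0$ that satisfies (7), and any $\tau\le\infty$. Suppose that on $[0,\tau)$ there is a non-increasing, locally absolutely continuous mobility bound $\kappa\ge\kappa_0$. Then*
$$\int_0^\tau\sqrt\kappa\,\|\dot\theta\|\,dt\le C_0.$$
*If $\tau=\infty$, the conclusions of Theorem 4.1 hold.*

Steps 1–5 prove the proposition. Their constants depend only on the fixed data in its statement.

A star marks a quantity evaluated at the features $H^*(W)$ that minimize $L$ for the given $W$. Lemma D.2 describes these features and defines an open set $\mathcal O\supset\{\sigma>0\}$. We compare training with the *reduced flow*
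$$\dot W=-\nabla L^*(W)-\lambda W=(S-\lambda I)W,\qquad S=\sum_i\frac{g_i^*g_i^{*\top}}{\|v_i^*\|},\qquad W(0)=W_0.\tag{14}$$
Along (14), $e^{2\lambda t}W^\top W$ is non-decreasing, so $\sigma\ge e^{-\lambda t}\sigma(W_0)$. Also $\|SW\|\le\sqrt2N$. The solution therefore exists for all time.

**Step 1: The reduced flow for $\lambda=0$.** Suppose that $L^*\ge\log2$ forever. Then $\sum_ia_i^*\ge\frac12$, so
$$r\dot r=\sum_i\|v_i^*\|\ge\sigma(W_0)/2,$$
and $r^2\ge\sigma(W_0)t$. But $\int_0^\infty\|\dot W\|^2dt\le L^*(W_0)$ implies $r=o(\sqrt t)$. So $L^*$ falls below $\log2$.

Steps 1–3 of Appendix A now apply to $(W,H^*(W))$, with $\rho=0$ and with all terms in $\theta'$ absent. Thus $\xi\to0$. Fix $T\ge1$ at which the reduced flow has $L^*<\log2$ and $\xi<\xi_0$.

**Step 2: The reduced flow for $\lambda>0$.** We use the nonsmooth Łojasiewicz inequality of Bolte et al. (2007). If $f$ is subanalytic, has closed domain and is continuous on it, then near each critical point $\bar x$ there are $\vartheta<1$ and $C$ with $|f-f(\bar x)|^\vartheta\le C\operatorname{dist}(0,\partial f)$.

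Apply this to $F$ plus the indicator of the constraints in (2). This function has compact sublevel sets. So for each value $\bar F$ there are $\vartheta\in(0,1)$ and $C$ such that
$$|F-\bar F|^\vartheta\le C\big(\|\nabla_WF\|^2+\rho^2\big)^{1/2}\tag{15}$$
whenever $F$ is close enough to $\bar F$ and all $\mu_i\ge0$. Here we used that $\rho_i$ is then the distance from $v_i$ to the normal cone of the ball at $h_i$.

Along (14), $\rho=0$ and $F$ decreases to a limit $\bar F$. By (15), eventually $\|\dot W\|\le-C\frac d{dt}(F-\bar F)^{1-\vartheta}$. So $W$ converges to some $W_\infty$.

Next, $\frac d{dt}\frac12\log\det X=\operatorname{tr}S-\lambda(K-1)$. The vectors $g_i^*$ are continuous and nonzero. If some $v_i^*(W_\infty)$ vanished, then $\operatorname{tr}S$, and hence $\det X$, would tend to infinity. This is impossible. Therefore $W_\infty\in\mathcal O$, $S\to S_\infty$, and $S_\infty W_\infty=\lambda W_\infty$.

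We claim that $S_\infty\preceq\lambda I$. The columns of $W(t)$ span all solutions of $\dot x=(S(t)-\lambda I)x$ in $\mathbf 1^\perp$, so all these solutions are bounded. Suppose the top eigenvalue of $S_\infty-\lambda I$ is positive, and let $P$ be its spectral projection. Choose $\beta>0$ below this eigenvalue and above all the others. For large $t$, the function $\psi=\|Px\|^2-\|x-Px\|^2$ satisfies $\dot\psi\ge2\beta\psi$. A solution started at a late time with $\psi>0$ is then unbounded. This proves the claim.

Let $\bar g_i$, $\bar Z$ and $\nu_i>0$ be the values of $g_i^*$, $WH^*$ and $\|v_i^*\|$ at $W_\infty$. For any feasible $(W,H)$, convexity of $L$ in $Z$ gives
$$L(WH)\ge L(\bar Z)+\sum_i\nu_i-\sum_i\langle W^\top\bar g_i,h_i\rangle.$$
Moreover,
$$\sum_i\langle W^\top\bar g_i,h_i\rangle\le\sum_i\Big(\frac{\|W^\top\bar g_i\|^2}{2\nu_i}+\frac{\nu_i}2\|h_i\|^2\Big)\le\frac\lambda2\|W\|^2+\frac12\sum_i\nu_i\|h_i\|^2.\tag{16}$$
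So $F\ge L(\bar Z)+\frac12\sum_i\nu_i$. Equality holds at $(W_\infty,H^*(W_\infty))$, which is thus a global minimizer of (2).

At any minimizer, equality forces $WH=\bar Z$, $W^\top\bar g_i=\nu_ih_i$ and $S_\infty W=\lambda W$. These relations determine $\lambda WW^\top=WW^\top S_\infty=\sum_i\bar z_i\bar g_i^\top$, where $\bar z_i$ are the columns of $\bar Z$. They also determine $H$ from $W$. So the minimizer is unique up to an orthogonal map. Its features depend only on the labels, by Lemma D.2.

By compactness, we can choose $\eta>0$ such that on $\mathcal S=\{F\le\bar F+\eta\}$ we have $W\in\mathcal O$, all $\mu_i>0$, and (15). Fix $T\ge1$ at which the reduced flow has $F<\bar F+\eta$.

**Step 3: Training follows the reduced flow until time $T$.** From now on, $(W,H)$ is the actual trajectory and $W^\circ$ solves (14). Let $D=L-L^*(W)\ge0$. Call a state *admissible* if $\mu_i\ge-\|v_i\|/2$ for all $i$.

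Consider a compact set of states on which $W\in\mathcal O$ and all $v_i\ne0$. At its admissible states, Lemma D.2 and (1) give
$$c\|H-H^*\|^2\le D\le C\rho^2,\qquad\dot D\le-\|\dot\theta\|^2+C\sqrt D\,\|\dot W\|.\tag{17}$$
For the last bound we used $\|\nabla_WL-\nabla L^*\|\le C\|H-H^*\|$.

By (4), $\|\dot\theta\|\ge c\sqrt{\kappa D}$. Divide the last bound in (17) by $\sqrt{D+\iota}$, integrate, and let $\iota\downarrow0$. On $\{D=0\}$ we have $\dot D=0$, and hence $\dot\theta=0$, almost everywhere. So on any interval of such states,
$$\int\sqrt\kappa\,\|\dot\theta\|\,dt\le C+C\int\|\dot W\|\,dt.\tag{18}$$

Fix a compact neighborhood of $W^\circ([0,T])$ on which $\sigma>0$. We work until $\min(T,\tau)$ or until $W$ leaves this neighborhood. During this time $\|\dot W\|\le C$, so
$$\sigma\ge\sigma(W_0)-Ct,\qquad L\le L(0)+Ct.$$
By (7), $\sigma\ge2L$ up to a fixed time $t_1\in(0,1]$. By (3), the state is admissible up to $t_1$.

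As long as the state stays admissible, (17) gives $\dot D\le-c\kappa D+C/\kappa$. Since $\kappa$ is non-increasing,
$$D(t)\le Ce^{-c\kappa(t)t}+C\kappa(t)^{-2}.\tag{19}$$
There is $D_0>0$ such that $D\le D_0$ implies admissibility, because $\mu_i=\|v_i^*\|\ge c$ at $H=H^*$. For large $\kappa_0$, the right side of (19) is below $D_0/2$ for all $t\ge t_1$. By continuity, admissibility persists.

By (17), $\dot W$ differs from the vector field of (14) by at most $C\sqrt D$. By (19), the integral of this error is at most $C/\kappa_0$. Grönwall's inequality gives $\|W-W^\circ\|\le C/\kappa_0$. So for large $\kappa_0$, $W$ does not leave the neighborhood, and (18) bounds the required integral up to $\min(T,\tau)$.

It remains to treat $\tau>T$. At time $T$, the state is within $C/\kappa_0$ of $(W^\circ,H^*(W^\circ))$, and
$$\kappa(T)D(T)\le C.\tag{20}$$

**Step 4: After time $T$, for $\lambda>0$.** For large $\kappa_0$, the state lies in $\mathcal S$ at time $T$ and stays there. Since $\kappa\ge1$, equations (1), (4) and (15) give
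$$-\dot F\ge c(F-\bar F)^\vartheta\|\dot W\|,\qquad-\dot F\ge c(F-\bar F)^{2\vartheta}.$$
The first bound gives $\int_T^\tau\|\dot W\|\,dt\le C$. Then (18), applied on $\mathcal S$, gives the required estimate.

If $\tau=\infty$, then $W$ converges, and the second bound gives $F\to\bar F$. As $D\le F-\bar F$, (17) shows that $H-H^*(W)\to0$. So $(W,H)$ converges to a global minimizer.

**Step 5: After time $T$, for $\lambda=0$.** Now $W$ has infinite length, so (18) is not enough. We use the time $s$ and the notation of Appendix A.

For large $\kappa_0$, we have $L<\log2$ and $\xi\le\xi_0$ at time $T$. So (12) and (13) hold with uniform constants, and $\sigma\ge cr$. Since $\phi^*\ge\phi$, Lemma D.3 shows that the margins of $Z^*=WH^*$ are also $\gamma r+O(1)$. Therefore, for $k\ne y_i$,
$$p_{ik},\ p^*_{ik},\ \ell_i,\ \ell_i^*\asymp b,\qquad\|v_i\|,\ \|v_i^*\|\asymp rb.$$
Put $\tilde\rho=\rho/b$, so that $\|\theta'\|^2\ge\kappa\tilde\rho^2$. Lemmas D.1 and D.2 give
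$$\|h_i-\hat v_i\|+\|h_i^*-\hat v_i\|\le\frac{C\tilde\rho}r,\qquad0\le\frac{\ell_i-\ell_i^*}b\le\frac{C\tilde\rho^2}r.\tag{21}$$
In particular, $\Delta=\phi^*-\phi$ satisfies $0\le\Delta\le C\tilde\rho^2/r$.

We next show that the logits are as close as the features, although $W$ is large. The matrix $r(W^+)^\top$ is bounded. It maps $\hat v_i$ to $rg_i/\|v_i\|$, and it maps $h_i^*$ to $rg_i^*/\|v_i^*\|$. For $k\ne y_i$, the $k$-th entries of these two vectors are negative and of order one. By (21), they differ by $O(\tilde\rho/r)$.

Take logarithms and use $p_{ik}=e^{-\ell_i-q_{ik}}$. This gives
$$q_{ik}^*-q_{ik}=\zeta_i+O(\tilde\rho/r),$$
with $\zeta_i$ independent of $k$. Since $e^{\ell_i}-1=\sum_{k\ne y_i}e^{-q_{ik}}$,
$$\zeta_i+O(\tilde\rho/r)=\log\frac{e^{\ell_i}-1}{e^{\ell_i^*}-1}=O(\tilde\rho^2/r).$$
Centered logits are determined linearly by the margins, so
$$\|Z-Z^*\|+\|H-H^*\|\le C(\tilde\rho+\tilde\rho^2)/r.\tag{22}$$

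By (1) and Lemma D.2,
$$\Delta'=-\|\theta'\|^2+\frac{r'}r\big(M(Z^*)-M(Z)\big)+\langle\nabla\phi(Z^*),W'_\perp H^*\rangle-\langle\nabla\phi(Z),W'_\perp H\rangle.$$
Put $\omega=(\|W'_\perp\|+1/r)/r$, which is bounded. The Lipschitz bounds from Step 1 of Appendix A and (22) give
$$\Delta'\le-\|\theta'\|^2+C\tilde\rho\,\omega+C\tilde\rho^2.$$
Now use $\kappa'\le0$, $\Delta\le C\tilde\rho^2/r$ and $\tilde\rho\le\|\theta'\|/\sqrt\kappa$. For large $\kappa_0$, Young's inequality yields
$$(r^{3/2}\kappa\Delta)'\le-\tfrac12r^{3/2}\kappa\|\theta'\|^2+Cr^{3/2}\omega^2.$$
The last term has bounded integral, by (13). The initial value of $r^{3/2}\kappa\Delta$ is bounded, by (20). Hence $\int r^{3/2}\kappa\|\theta'\|^2ds\le C$, and
$$\int_T^\tau\sqrt\kappa\,\|\dot\theta\|\,dt=\int\sqrt\kappa\,\|\theta'\|\,ds\le\Big(\int r^{3/2}\kappa\|\theta'\|^2ds\Big)^{1/2}\Big(\int r^{-3/2}ds\Big)^{1/2}\le C.$$
If $\tau=\infty$, Theorem 4.2(b) gives the stated conclusions. This proves Proposition B.1.

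**Step 6: The wide network.** Let $\Phi^{(j)}\in\mathbb R^{m\times N}$ be the output of hidden layer $j$, and let $\Phi=\Phi^{(J)}$. At initialization, the law of large numbers applied layer by layer gives $\Phi^{(j)\top}\Phi^{(j)}/m\to\Sigma_j$ in probability. Here
$$\Sigma_j=\mathbb E\big[\mathrm{ReLU}(z)\,\mathrm{ReLU}(z)^\top\big],\qquad z\sim\mathcal N(0,2\Sigma_{j-1}),$$
and $\Sigma_0$ is the Gram matrix of the inputs divided by their dimension.

The functions $a\mapsto\mathrm{ReLU}(a^\top x_i)$ have their kinks on distinct hyperplanes, so they are linearly independent. Thus $\Sigma_1\succ0$. The same argument gives $\Sigma_j\succ0$ for every $j$.

Combining this with the standard operator norm bound for Gaussian matrices, the following hold at initialization with probability tending to one:
$$\Phi^\top\Phi\succeq\tfrac m2\Sigma_J,\qquad\|A_1\|_{\rm op}\le C\sqrt m,\qquad\|A_j\|_{\rm op},\|B\|_{\rm op}\le C\ \ (j\ge2),\qquad\|U\|\le\log m.$$
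On this event, induction over the layers shows that $\Phi$ and $U$ are $C_1\sqrt m$-Lipschitz in $\theta$ on the unit ball around $\theta(0)$. On a smaller ball of fixed radius $c_0$, we therefore have $\lambda_{\min}(\Phi^\top\Phi)\ge c_1^2m$. Define
$$R(t)=\varepsilon+\log m+C_1\sqrt m\int_0^t\|\dot\theta\|,\qquad\kappa(t)=\frac{c_1^2m}{R(t)^2}.$$
Let $\tau$ be the first time at which $R=m^{1/4}$, or $\infty$ if there is none.

For large $m$, $\theta$ stays in the smaller ball before $\tau$, and there $R_i\le R$. By (5), $\kappa$ is a mobility bound on $[0,\tau)$. It is non-increasing and at least $c_1^2\sqrt m\ge\kappa_0$. Proposition B.1 gives
$$\frac{c_1}{C_1}\log\frac{R(t)}{R(0)}=\int_0^t\sqrt\kappa\,\|\dot\theta\|\le C_0\qquad(t<\tau).$$
So $R(t)\le C\log m$, which forces $\tau=\infty$ for large $m$. The last assertion of Proposition B.1 completes the proof. ∎

## C Proofs of Corollaries 4.5 and 4.6

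*Proof of Corollary 4.5.* By (13), $W'_\perp\to0$ and $\theta'\to0$ outside a set of density zero in $s$. This set also has density zero in $\log t$, because $d\log t/ds=1/(bt)\asymp1$. We take limits outside it, so that $\tilde\rho\to0$.

The bounds (21) hold here, since they use only (12) and Appendix D. With $\mathrm{NC}\to0$, they give $\hat v_i-\hat w_{y_i}\to0$. Applying $r(W^+)^\top$ shows that
$$g_i/a_i\to\tfrac K{K-1}\Pi e_{y_i}.$$
Also, $\ell_i^*$ depends only on $y_i$. So (21) gives $a_i/a_j\to1$ within each class.

Put $\alpha_k=\sum_{y_i=k}a_i/b\asymp1$. Then
$$W'=\tfrac K{K-1}\Pi\operatorname{diag}(\alpha)\widehat W+o(1).$$
Since $W'_\perp\to0$, the matrix $\Pi\operatorname{diag}(\alpha)\Pi$ is a multiple of $\Pi$ up to $o(1)$. Its $(k,l)$ entry for $k\ne l$ is $K^{-2}\sum_j\alpha_j-(\alpha_k+\alpha_l)/K$. For $K\ge3$, this forces $\alpha_k-\alpha_l\to0$.

Hence any two of the numbers $n_{y_i}p_{ik}$, $k\ne y_i$, have ratio tending to one. The claim follows from $q_{ik}=-\log p_{ik}+o(1)$. ∎

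*Proof of Corollary 4.6.* Treat the dataset as a single matrix-valued sample, with
$$h=H,\qquad g=G=[g_1,\dots,g_N],\qquad v=W^\top G,\qquad\ell=L,$$
and use the Frobenius inner product. Lemmas D.1 and D.2 and Steps 2–4 of Appendix B use only the following properties of a sample:

- Its loss is analytic and strictly convex in the centered logits.
- Its gradient $g$ is nonzero and has columns in $\mathbf 1^\perp$, so that $\|v\|\ge\sigma\|g\|$.
- It satisfies $\mu\ge-L\|g\|$.

The first two are clear. The third follows from (3), since $\mu\ge-\sum_ia_i\ell_i\ge-L\|G\|$. Formula (5) becomes $\dot B=(v-\beta\mu H)\Phi^\top/\max(\|U\|,\varepsilon)$, so Step 6 is also unchanged.

Training therefore converges to a minimizer of $F$ subject to $\|H\|\le1$. At this limit, $\nu=\|W_\infty^\top G\|=\lambda\|W_\infty\|^2$. Inequality (16) and the convexity bound before it hold for all $H$, with or without the constraint. They give $F+\frac\nu2\|H\|^2\ge L(\bar Z)+\nu$, with equality at the limit. ∎

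## D Supporting Lemmas

**Lemma D.1.** *If $v_i\ne0$ and $\mu_i\ge-\|v_i\|/2$, then $\|h_i-\hat v_i\|\le3\rho_i/\|v_i\|$. If $\mu_i\ge0$, then $\|v_i\|\le\mu_i+\rho_i$.*

*Proof.* Both claims are immediate when $\rho_i=\|v_i\|$. Otherwise $\rho_i=\|v_i-\mu_ih_i\|$, and the second claim is the triangle inequality. For the first, put $x=\mu_i/\|v_i\|\in[-\frac12,1]$. Then
$$\frac{\rho_i}{\|v_i\|}=\|\hat v_i-xh_i\|\ge\langle\hat v_i,\hat v_i-xh_i\rangle=1-x^2\ge\frac{1-x}2.$$
Combine this with $\|\hat v_i-h_i\|\le\|\hat v_i-xh_i\|+(1-x)$. ∎

**Lemma D.2.** *For given $W$, let $h_i^*$ minimize $\ell_i$ over the unit ball.*

*(a) The vectors $g_i^*$ and $v_i^*$ are well defined and continuous in $W$. The set $\mathcal O=\{W:\text{all }v_i^*\ne0\}$ is open and contains $\{\sigma>0\}$.*

*(b) On $\mathcal O$, the minimizer is unique, equals $v_i^*/\|v_i^*\|$, and depends on $i$ only through $y_i$. For $\|h_i\|\le1$,*
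$$\ell_i-\ell_i^*\ge\tfrac12\|v_i^*\|\,\|h_i-h_i^*\|^2.$$
*Moreover, $H^*$ is locally Lipschitz on $\mathcal O$, and $\nabla L^*=-\sum_ig_i^*h_i^{*\top}$ there.*

*(c) For hard normalization, if $v_i\ne0$ and $\mu_i\ge-\|v_i\|/2$, then*
$$\|h_i^*-\hat v_i\|\le3\rho_i/\|v_i\|,\qquad\ell_i-\ell_i^*\le5\rho_i^2/\|v_i\|.$$

*Proof.* (a) CE is strictly convex on $\mathbf 1^\perp$, so the optimal logit vector is unique. It is continuous in $W$ by compactness of the ball. The inclusion follows from (3).

(b) The optimality condition on the ball gives $h_i^*=v_i^*/\|v_i^*\|$. Samples of one class solve the same problem. By convexity,
$$\ell_i-\ell_i^*\ge\|v_i^*\|\big(1-\langle h_i^*,h_i\rangle\big)\ge\tfrac12\|v_i^*\|\,\|h_i-h_i^*\|^2.$$
Adding these inequalities for two nearby classifiers gives $c\|H_1^*-H_2^*\|^2\le C\|W_1-W_2\|\,\|H_1^*-H_2^*\|$. The gradient formula is Danskin's theorem.

(c) By convexity, $0\le\ell_i-\ell_i^*\le\langle v_i,h_i^*-h_i\rangle$. If $\|h_i\|<1$, then $\rho_i=\|v_i\|$ and both claims follow. If $\|h_i\|=1$, the same inequality gives
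$$\|h_i^*-\hat v_i\|\le\|h_i-\hat v_i\|,\qquad\ell_i-\ell_i^*\le\tfrac12\|v_i\|\,\|h_i-\hat v_i\|^2.$$
Now apply Lemma D.1. ∎

**Lemma D.3.** *Suppose that all $\|h_i\|\le1$ and all margins are at least $\phi>0$. Put $\xi=\log(\gamma r/\phi)$. Then*
$$\xi\ge0,\qquad q_{ik}\le\phi+K^2(\gamma r-\phi),\qquad\mathrm{NC}(W,H)\le C\sqrt\xi.$$
*There is also $\xi_0>0$ such that $\xi\le\xi_0$ implies $\sigma\ge r/\sqrt{2K}$ and $\mathcal E\le\xi$. The constants $C$ and $\xi_0$ depend only on $K$.*

*Proof.* Choose any sample $i_k$ from each class $k$. Since $\sum_kw_k=0$,
$$K(K-1)\phi\le\sum_k\sum_{l\ne k}q_{i_kl}=K\sum_k\langle w_k,h_{i_k}\rangle\le K^{3/2}r=K(K-1)\gamma r.$$
This proves the first two claims. It also gives $\sum_k\langle\hat w_k,h_{i_k}\rangle\ge Ke^{-\xi}$, and hence
$$\sum_k\|\hat w_k-h_{i_k}\|^2\le2K\xi.$$
The margin bounds give $\widehat Wh_i=\frac K{K-1}\Pi e_{y_i}+O(1-e^{-\xi})$. Together these prove $\mathrm{NC}\le C\sqrt\xi$.

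For small $\xi$, the matrix $KX/r^2$ is therefore close to $\frac K{K-1}\Pi$. So $\sigma\ge r/\sqrt{2K}$, and the off-diagonal entries of $X^+$ are negative. Since $X^+\mathbf 1=0$, the vector $z=X^+e_k/X^+_{kk}$ equals $e_k$ minus a probability vector on the other classes. Thus
$$\phi\le z^\top Wh_{i_k}\le\|W^\top z\|=(X^+_{kk})^{-1/2}.$$
Summing over $k$ gives $\operatorname{tr}X^+\le K/\phi^2$. By the AM–GM inequality for the eigenvalues of $X^+$,
$$e^{2\mathcal E}=\frac{r^2}{K-1}(\det X)^{-1/(K-1)}\le\frac{r^2\operatorname{tr}X^+}{(K-1)^2}\le\frac{\gamma^2r^2}{\phi^2}=e^{2\xi}.\qquad∎$$
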